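# Communication Efficient Secret Sharing against a Jammer with Bounded Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dealer shares a uniform secret of size $L$ among $n$ parties, with perfect privacy from any $z_r$ shares. A user must recover it from any $d$ parties, although a jammer overwrites $z_w$ responses. Bitar and Jaggi gave the optimal download for a jammer who sees only $z_r$ shares and for one who sees everything. We determine it in between, when the jammer also receives bounded leakage from the other shares. We consider long secrets, vanishing error and fixed one-round responses of equal size, in the regime where their limited-knowledge capacity is positive.

Suppose each unread share leaks a non-adaptively chosen function of size $\lambda$, and $d\ge 2z_w+2$. Then the optimal download per party is the limited-knowledge value plus $(\lambda-L/(n-z_r))^+$, or the omniscient value if that is smaller. Such leakage is therefore free until its total reaches the size of the secret. If instead the jammer learns one function of all the shares, capacity falls by one symbol per leaked symbol, and it can then jump down to the omniscient value. We also show that, for some parameters, no code is optimal for all $d$ at once. The converses cover nonlinear and asymmetric schemes. The matching codes are not explicit.

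## I. Introduction

In communication efficient secret sharing [2]–[4], a user who reaches more than the threshold number $k$ of parties downloads less in total. Bitar and Jaggi [1] added a jammer who reads $z_r$ shares and overwrites $z_w$. For shares of size $\alpha$, their capacity is $(k-z_r-z_w)\alpha$ when $k$ is large enough and the jammer knows only the shares he reads. It is $(k-z_r-2z_w)^+\alpha$ when he is omniscient. In each case one code minimizes the download for every number $d$ of contacted parties.

The larger capacity rests on the assumption that the honest parties reveal nothing to the jammer. Side channels can violate this assumption. We ask how far it can be weakened, and what the exact cost is beyond that point.

*Related works:* For jammers who read whole links, capacity is known for parallel links [5] and for general networks [6]. It takes only the limited-knowledge or the omniscient value. Dey, Jaggi and Langberg [7] study a jammer who observes the codeword through a fixed noisy channel. Our jammer chooses the leakage functions himself.

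The closest results on chosen leakage concern algebraic manipulation detection codes [8] in leaky storage [9]–[11], where a rate loss linear in the leakage already appears. Those bounds concern the detection of an additive offset. They do not bound general schemes that correct overwritten shares.

Leakage from individual shares has been studied mainly as a threat to privacy [12]–[15] and to non-malleability [16]. To our knowledge, neither the capacity nor the download of reliable reconstruction was known as a function of the leakage, in either of our models.

Several of our tools are borrowed. The attacks use random binning [17], which Nielsen and Simkin [14] applied to leakage, and rejection sampling [18]. The codes use random coding for tamper detection [19], pairwise authentication of shares [20], and an extractor seed shared with threshold two [13].

*Contributions:* We find the optimal download and the capacity under *joint* leakage, which is one function of all shares, and under *local* leakage, which is one function of each share. The local result requires $k\ge 2z_w+2$, and we show that its formula fails without this condition. We also show that simultaneous optimality for all $d$, which holds at both extremes in [1], can be impossible between them.

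**Example 1.** Let $n=6$, $k=4$ and $\alpha=1$. The jammer reads two shares and overwrites one of those two. The capacities in [1] are $1$ and $0$. Our results give the following values.

| Leakage size $\lambda$ | $0$ | $1/4$ | $2/5$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| Capacity, joint leakage ($\lambda$ in total) | $1$ | $3/4$ | $3/5$ | $0$ | $0$ |
| Capacity, local leakage ($\lambda$ per share) | $1$ | $1$ | $4/5$ | $1/3$ | $0$ |

The intuition is as follows. Under joint leakage, a third share needs redundancy $\lambda$, or the leakage can point the jammer to a valid forgery. It also needs unknown content of size $\lambda$, or the leakage can reveal it entirely. Capacity is therefore $1-\lambda$ below $\lambda=1/2$ and zero above.

Under local leakage, the dealer can fill each share with private noise of size $1-L$. The four unread shares then hold unknown content of size $L+4(1-L)$, which must be at least $4\lambda$. Capacity is $\min\{1,\frac43(1-\lambda)\}$.

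## II. Problem Formulation

Fix $k\le n$ and a prime power $q\ge n$. Logarithms are to base $q$. A scheme is a sequence of codes indexed by $m\to\infty$. A string has *size* $x$ if it has $xm+o(m)$ symbols of $\mathbb F_q$. We omit rounding of lengths. The secret $S$ is uniform of size $L>0$, and the dealer maps it randomly to shares $W_1,\dots,W_n$ of size $\alpha$.

*a) Retrieval:* When $d$ parties are contacted, party $i$ sends a function $Y_i$ of $W_i$, of size $\beta_d$. As in [1], this function depends on $d$ but not on which other parties respond. The user applies a decoder that may depend on the contacted set. The communication cost is $d\beta_d$.

*b) The jammer:* He chooses disjoint sets of $z_{ro}$ read-only, $z_{wo}$ write-only and $z_{rw}$ read-write parties. The read set $Z$ has $z_r=z_{ro}+z_{rw}$ members. The write set $T$ has $z_w=z_{wo}+z_{rw}\ge1$ members. Before the dealing, he also chooses leakage functions with outputs in $\mathbb F_q^{\lfloor\lambda m\rfloor}$.

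- Under **joint leakage**, he sees $W_Z$ and one value $f(W_1,\dots,W_n)$.
- Under **local leakage**, he sees $W_Z$ and a value $f_j(W_j)$ for every $j\notin Z$.

Based on this view, he replaces the responses of any subset of $T$ by strings of his choice. This is the overwrite model of [5], [6]. He knows the code and is computationally unbounded. By averaging, it makes no difference if he and his leakage functions share random coins.

*c) Perfect privacy:* $W_Z$ is independent of $S$ whenever $|Z|\le z_r$. As with the omniscient jammer of [1], privacy is not required against the jammer's additional knowledge.

*d) Resiliency:* A perfectly private scheme *serves* $d$ if its error probability $\varepsilon_m$, maximized over jammers and contacted sets of size $d$, tends to zero. The probability is over the secret and the dealer's coins.

Let $\beta_d^*$ be the infimum of $\beta_d$ over schemes serving $d$. The capacity $C$ is the supremum of $L$ over schemes with share size $\alpha$ that serve every $d\in\{k,\dots,n\}$. It is zero if there is no such scheme. Put
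$$a_d=d-z_r-z_w,\qquad u_d=d-z_{ro}-2z_w,\qquad N=n-z_r,$$
so that $a_d=u_d+z_{wo}$. We assume $u_k\ge1$ throughout, since otherwise capacity is zero even without leakage [1].

In this notation, the limited-knowledge download of [1] is $L/a_d$. The omniscient download is
$$\beta_d^{\rm O}=\frac{L}{a_d-z_w},$$
which we read as $\infty$ if $a_d\le z_w$.

## III. Main Results

*Joint leakage:* Every positive leakage size has a cost.

**Theorem 1.** *Under joint leakage, for $k\le d\le n$,*
$$\beta_d^*=\min\left\{\beta_d^{\rm O},\ \max\left\{\frac{L+\lambda}{a_d},\ \frac{2\lambda}{a_d},\ \frac{\lambda}{u_d}\right\}\right\}.\tag{1}$$
*With $\lambda^*=\alpha\min\{z_w,\,u_k,\,a_k/2\}$, the capacity is*
$$C=\begin{cases}a_k\alpha-\lambda&\text{if }\lambda<\lambda^*,\\ (a_k-z_w)^+\alpha&\text{if }\lambda>\lambda^*.\end{cases}$$
*If $\lambda\le L$, a single scheme with $\alpha=\beta_k$ comes arbitrarily close to (1) for all $d$.*

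The capacity jumps at $\lambda^*$ exactly when $\min\{u_k,a_k/2\}<z_w$.

*Local leakage:* Here the limited-knowledge results of [1] survive a much stronger jammer.

**Theorem 2.** *Let $k\ge2z_w+2$. Under local leakage, for $k\le d\le n$,*
$$\beta_d^*=\min\left\{\beta_d^{\rm O},\ \frac{L}{a_d}+\Big(\lambda-\frac LN\Big)^+\right\}.\tag{2}$$
*The capacity is*
$$C=\max\left\{(a_k-z_w)^+\alpha,\ \ a_k\min\Big\{\alpha,\ \frac{N(\alpha-\lambda)}{N-a_k}\Big\}\right\}.$$
*A single scheme with $\alpha=\beta_k$ comes arbitrarily close to the second term of (2) for all $d$.*

Thus the limited-knowledge download remains achievable if and only if $N\lambda\le L$. Unlike the capacities in [1], this capacity depends on $n$. The condition $k\ge2z_w+2$ is automatic when $z_{ro}\ge1$.

The next theorem shows that this condition cannot be dropped, and that the two terms of (2) cannot always be combined in one code.

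**Theorem 3.** *Consider local leakage.*

1. *If $d=k=2z_w+1$, then $\beta_d^*\ge\min\{\beta_d^{\rm O},(L+\lambda)/a_d\}$. This exceeds the right side of (2) for $0<\lambda\le L/N$.*
2. *Let $z_{wo}=0$ and $k=z_{ro}+2z_w+1$. Every scheme serving $k$ and $n$ with $\beta_n<\lambda$ has $\beta_k\ge L+\lambda$. If also $z_{ro}\ge1$, $N>2z_w$ and $\lambda>L/(N-2z_w)$, then $\beta_k^*$ and $\beta_n^*$ cannot be approached simultaneously.*

For the parties and jammer of Example 1, take $L=1$ and $\lambda=3/4$. Then $\beta_4^*=3/2$ and $\beta_6^*=1/2$, but $\beta_6<3/4$ forces $\beta_4\ge7/4$.

In our codes each party sends a stored substring, so the read cost equals the communication cost. Both capacity formulas follow by comparing $\beta_k^*$ with $\alpha$. Indeed, a party can always send its whole share, and our codes have $\alpha=\beta_k$. It therefore suffices to prove the download statements.

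## IV. Polymatroid Representation

The shares of a general scheme are not memoryless sources, so their entropies need not describe a typical dealing. We work instead with a limit of information densities.

Fix a scheme serving $d$. Write $\beta=\beta_d$ and $Y_0=S$. For $A\subseteq\{0,\dots,n\}$, define the random variable
$$h_m(A)=-\tfrac1m\log P(Y_A).$$
For any set function, write $h(A|B)=h(A\cup B)-h(B)$.

**Lemma 1.** *There are a monotone submodular function $h$, with $h(\emptyset)=0$, and a subsequence of block lengths along which*
$$\liminf\Pr\big(\|h_m-h\|_\infty<\eta\big)>0\quad\text{for every }\eta>0.\tag{3}$$
*Moreover, for $i\in[n]$ and $Z,G\subseteq[n]$,*
$$h(i)\le\beta,\qquad h(0|Z)=L\ \text{ if }|Z|\le z_r,\qquad h(0|G)=0\ \text{ if }|G|\ge d-z_w.\tag{4}$$

*Proof.* We first show that $h_m$ has each claimed property up to any $\eta>0$, with probability tending to one.

Monotonicity always holds. Submodularity follows from Markov's inequality and
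$$\mathbb E\,\frac{P(Y_A)P(Y_B)}{P(Y_{A\cup B})P(Y_{A\cap B})}\le1.$$
By counting the values of $Y_A$, the quantity $h_m(A)$ exceeds the size of $Y_A$ by $\eta$ with probability at most $q^{-\eta m+o(m)}$. Privacy gives $h_m(0|Z)=L+o(1)$.

For $|G|=d-z_w$, the jammer can write zeros on the other $z_w$ contacted parties. So a function of $Y_G$ equals $S$ with probability at least $1-\varepsilon_m$. It follows that
$$\Pr\big(P(S|Y_G)<q^{-\eta m}\big)\le\varepsilon_m+q^{-\eta m}.$$

The counting bound also shows that the laws of the vectors $h_m$ are tight. Choose a weakly convergent subsequence. The claimed properties are closed conditions, so they hold on the support of the limit law. Any $h$ in that support satisfies (3), by the portmanteau theorem. ∎

For a set $Z$ of $z_r$ parties and a disjoint set $G$ of $a_d$ parties, (4) gives
$$0\le h(G\,|\,Z\cup\{0\})=h(G|Z)-L\le a_d\beta-L.\tag{5}$$
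In particular, $\beta\ge L/a_d$.

## V. Converses

In this section, fix $d$ and $h$ as in Lemma 1, and write $a=a_d$ and $u=u_d$.

### A. When the Jammer Is Effectively Omniscient

A *splitting* consists of:

- disjoint sets $H,T_1,T_2\subseteq[n]$ of sizes $d-2z_w$, $z_w$ and $z_w$;
- a set $R\subseteq H$ of size $z_{ro}$;
- for $i=1,2$, a set $Z_i$ consisting of $R$ and $z_{rw}$ members of $T_i$.

**Lemma 2.** *Suppose that a splitting satisfies, for each $i\in\{1,2\}$, one of the following conditions.*

- **(A)** *The leakage is joint or $|H|=1$, and $h(T_i|R)-h(T_i|H)<\lambda$.*
- **(B)** *The leakage is joint, and $h(H|Z_i)<\lambda$.*
- **(C)** *The leakage is local, and some set $F$ with $Z_i\cup H\subseteq F\subseteq[n]$ satisfies $h(B\,|\,F\setminus B)<\lambda|B|$ for all nonempty $B\subseteq F\setminus Z_i$.*

*Then $\beta\ge\beta_d^{\rm O}$.*

*Proof.* It suffices to show that $h(0|H)=0$. By (4), this forces $|H|>z_r$ and $L\le(|H|-z_r)\beta=(a-z_w)\beta$.

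Suppose that $h(0|H)>0$. Choose $\eta>0$ so that $5\eta$ is smaller than $h(0|H)$ and than the gap in each assumed strict inequality. Call $y=(y_0,\dots,y_n)$ *typical* if its value of $h_m$ is within $\eta$ of $h$. For $A\subseteq A'$, a projection $y_A$ of a typical tuple has at most
$$q^{(h(A'|A)+2\eta)m}\tag{6}$$
extensions to $A'$ that are projections of typical tuples. This is because each such extension has conditional probability at least the reciprocal of (6).

We construct a jammer who reads $Z_i$, writes on $T_i$, and has the following property for large $m$. For all typical $y,y'$ with $y_H=y'_H$,
$$\Pr(\text{he writes }y'_{T_i}\mid Y=y)\ge\tfrac13P(y'_{T_i}|y_H).\tag{7}$$

*Condition (A).* Let $K=q^{\lfloor\lambda m\rfloor}$. For each value $y_R$, the shared coins contain $K$ independent samples of $Y_{T_i}$ given $y_R$. The leakage function knows $y_H$ and scans the corresponding samples. It accepts a sample $w$ with probability
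$$\frac{P(w|y_H)}{K\,P(w|y_R)}$$
if this number is at most one, and rejects it otherwise. It outputs the first accepted index, or an arbitrary index if there is none. The jammer writes the indicated sample.

Each trial accepts with probability at most $1/K$. For $w=y'_{T_i}$, typicality gives
$$\frac{P(w|y_H)}{P(w|y_R)}\le q^{(h(T_i|R)-h(T_i|H)+4\eta)m}\le K.$$
So $w$ is written with probability at least $(1-1/K)^{K-1}P(w|y_H)$, which gives (7). The leakage depends only on $Y_H$, so it is local when $|H|=1$.

*Condition (B).* The leakage is a uniformly random hash of $Y_H$. The jammer looks for a projection of a typical tuple to $Z_i\cup H$ that matches his view. By (6), a wrong candidate survives with probability $o(1)$. Having recovered $y_H$, he samples from $P(Y_{T_i}=\cdot\,|y_H)$. This gives (7).

*Condition (C).* Every $j\in F\setminus Z_i$ leaks an independent random hash of $Y_j$. The jammer searches the projections of typical tuples to $F$. By (6), the expected number of surviving candidates that differ from $y_F$ exactly on $B$ is at most
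$$q^{(h(B|F\setminus B)+2\eta)m-|B|\lfloor\lambda m\rfloor}=o(1).$$
He again recovers $y_H$ and samples, which gives (7).

Now let $Y,Y'$ be two copies of the dealing that agree on $H$ and are conditionally independent given $Y_H$. Let $\hat S$ be the decoder's output on $(Y_H,Y'_{T_1},Y_{T_2})$. Let $\mathcal E$ be the event that both copies are typical. Apply (7) to the first jammer with dealing $Y$, and to the second with dealing $Y'$. We get
$$3\varepsilon_m\ge\Pr(\mathcal E,\hat S\ne Y_0),\qquad 3\varepsilon_m\ge\Pr(\mathcal E,\hat S\ne Y'_0).$$
Therefore
$$6\varepsilon_m\ge\Pr(\mathcal E,\,Y_0\ne Y'_0)\ge\Pr(Y\text{ is typical})^2-q^{-(h(0|H)-2\eta)m}.$$
The last step uses Jensen's inequality for $\Pr(\mathcal E)$, and the bound on $P(y_0|y_H)$ for typical $y$. By (3), the right side stays away from zero along the subsequence. This contradicts $\varepsilon_m\to0$. ∎

### B. Joint Leakage

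Take any splitting and put $\mu_i=h(T_i|R)-h(T_i|H)$. Expanding the conditional terms gives
$$\mu_i+h(H\cup T_i|Z_i)=h(T_i|Z_i)+h(H|R)\le(z_{wo}+u)\beta=a\beta.$$
Since $|H\cup T_i|=d-z_w$, the term $h(H\cup T_i|Z_i)$ is at least $L$. It is also at least $h(H|Z_i)$. Together with $|H\setminus Z_i|=u$, this yields
$$\mu_i\le a\beta-L,\qquad \mu_i+h(H|Z_i)\le a\beta,\qquad h(H|Z_i)\le u\beta.$$
If $\beta$ is below the maximum in (1), then (A) or (B) holds for each $i$. Lemma 2 gives $\beta\ge\beta_d^{\rm O}$. This proves the converse of Theorem 1.

### C. Local Leakage

An asymmetric scheme may put so much noise in a few shares that the jammer cannot learn them. We need one large set of responses that he can learn whichever set he reads.

**Lemma 3.** *Suppose that $\beta<L/a+\lambda-L/N$ and $L>(a-z_w)\beta$. Then there is a set $F_0$ of at least $d-2z_w$ parties with the following property. For every set $Z$ of $z_r$ parties, some $F$ with $Z\cup F_0\subseteq F\subseteq[n]$ satisfies*
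$$h(B\,|\,F\setminus B)<\lambda|B|\quad\text{for all nonempty }B\subseteq F\setminus Z.\tag{8}$$

*Proof.* Put
$$\ell=L/a,\qquad r=N-a=n-d+z_w,\qquad \Delta=a(\beta-\ell).$$
The hypotheses and (5) give
$$\beta-\lambda<r\ell/N,\qquad 0\le\Delta<z_w\beta\le r\beta.\tag{9}$$

*Step 1: Closed sets.* For $A\subseteq[n]$, let $g(A)=h(A)-\lambda|A|$. Call $F$ *closed* if $g(A)\ge g(F)$ for all $A\supseteq F$. For closed $F$ and any $A$, submodularity gives
$$g(A\cap F)\le g(A)+g(F)-g(A\cup F)\le g(A).$$
Applying this twice shows that the intersection of two closed sets is closed.

Let $F(Z)$ be an inclusion-minimal minimizer of $g$ among the supersets of $Z$. It is closed, and minimality gives (8).

*Step 2: Closed sets are large.* Let $F$ be closed with $|F|\ge z_r$. Let $B=[n]\setminus F$ and $b=|B|\le N$. We claim that
$$b<N/2\quad\text{and}\quad b\le r+z_w.\tag{10}$$
Assume $b\ge1$, and put $v=h(B\,|\,F\cup\{0\})/b$. For each $j\le b$, some $j$-element set $B_j\subseteq B$ has $h(B_j\,|\,F\cup\{0\})\ge jv$. To see this, add the elements greedily; by submodularity the increments are nonincreasing.

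If $b\le r$, then $|F|\ge d-z_w$ and $h(0|F)=0$. If $b>r$, then $F\cup B_{b-r}$ has $d-z_w$ members, so
$$h(0|F)=h(B_{b-r}|F)-h(B_{b-r}\,|\,F\cup\{0\})\le(b-r)(\beta-v).$$
Closedness gives $\lambda b\le h(B|F)=bv+h(0|F)$. In both cases,
$$b(\beta-\lambda)\ge\min\{b,r\}(\beta-v).\tag{11}$$

Next choose $Z\subseteq F$ of size $z_r$. Extend $B_{\min\{b,a\}}$ to a set of $a$ parties disjoint from $Z$. By (5) and submodularity,
$$\min\{b,a\}\,v\le\Delta.\tag{12}$$

If $b\ge a$, then (12) gives $\beta-v\ge\ell$. Then (11) gives $\beta-\lambda\ge r\ell/N$, contradicting (9). Hence $b<a$. If also $b\le r$, then (10) follows from $N=a+r$.

It remains to consider $r<b<a$. Here (9) and (11) give $v>\beta-b\ell/N$. By (12),
$$\varphi(b)<\Delta,\qquad\text{where }\varphi(x)=x(\beta-x\ell/N).$$
The function $\varphi$ is concave, and $\varphi(a)\ge\Delta$. By (9) we have $N\beta\ge a\beta+\Delta$, so
$$\varphi(N/2)=\frac{N(a\beta+\Delta)}{4a}\ge\frac{(a\beta+\Delta)^2}{4a\beta}\ge\Delta.$$
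Thus $b\notin[N/2,a]$, and so $b<N/2$. Since $\ell\le\beta$, we then have $b\beta/2<\varphi(b)<z_w\beta$. Therefore $b<2z_w\le r+z_w$, which proves (10).

*Step 3: A common subset.* Let $F_0$ be a smallest closed set with at least $z_r$ members. One exists because $[n]$ is closed. By (10),
$$|F_0|\ge n-r-z_w=d-2z_w.$$
For every $Z$ of size $z_r$, the closed set $F(Z)\cap F_0$ has more than $n-N=z_r$ members, again by (10). By minimality it equals $F_0$. Hence $F_0\subseteq F(Z)$. ∎

Suppose now that $\beta$ is smaller than the right side of (2). Since $\beta\ge L/a$, the hypotheses of Lemma 3 hold. Any splitting with $H\subseteq F_0$ then satisfies (C) for both $i$. Lemma 2 gives $\beta\ge\beta_d^{\rm O}$, a contradiction. This proves the converse of Theorem 2.

### D. Proof of Theorem 3

In part 1, every splitting has $|H|=1$. Section V-B gives $\mu_i\le a\beta-L$. So $\beta<(L+\lambda)/a$ implies (A) for both $i$, and Lemma 2 applies.

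In part 2, take $d=k$, so that $a=u=1$ and $\beta_k^{\rm O}=\infty$. Choose a splitting, and write $H=R\cup\{j\}$. Suppose that $\beta_k<L+\lambda$. By (5),
$$h(j\,|\,Z_i\cup\{0\})<\lambda.$$
A jammer who knew $S$ could therefore recover $Y_j$ from a random hash leaked by party $j$, as in case (B). He would satisfy (7).

The actual jammer obtains $S$ as follows. Every unread party other than $j$ leaks its entire response for $d=n$, which fits because $\beta_n<\lambda$. He runs the decoder for $d=n$ with zeros in position $j$. A legal jammer could have produced this input, so the output is $S$ except with probability $\varepsilon_m$. The proof of Lemma 2 now applies with $2\varepsilon_m$ in place of $\varepsilon_m$, and gives a contradiction.

Under the additional assumptions, Theorem 2 gives
$$\beta_n^*\le\frac{L}{N-2z_w}<\lambda,\qquad \beta_k^*=L+\lambda-\frac LN.$$
So the two optima are incompatible. ∎

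## VI. Achievability

When $\beta_d^{\rm O}$ is finite, a Reed–Solomon ramp scheme of dimension $d-2z_w$ attains it against any jammer [21]. It remains to attain the other terms.

Both constructions use a mask $M=(M_1,\dots,M_n)$. Its rows are independent uniform codewords of a Reed–Solomon code of dimension $z_r$, with distinct evaluation points $\xi_1,\dots,\xi_n$. If $|Z|=z_r$, then $M_Z$ is uniform, and $M_j=\Lambda_jM_Z$ for linear maps $\Lambda_j$ depending on $Z$.

For $|G|>z_r$, let $\Pi_G$ be a parity-check matrix of this code restricted to $G$, applied to each downloaded row. It has $|G|-z_r$ rows, and any $|G|-z_r$ of its columns are independent.

### A. Joint Leakage

*1) The code:* Fix $\delta>0$ and put $L'=\max\{L,\lambda\}+\delta$. Extend $S$ by uniform symbols to a string $X$ of size $L'$. Set
$$\beta_d=\min\left\{\frac{L'+\delta}{(a_d-z_w)^+},\ \max\left\{\frac{L'+\lambda+\delta}{a_d},\frac{\lambda+\delta}{u_d}\right\}\right\}.\tag{13}$$
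This is nonincreasing in $d$. Choose a public table of independent uniform strings $c_j(x)$ of size $\beta_k$. The shares are
$$W_j=M_j+c_j(X).$$
Any $z_r$ shares are uniform and independent of $X$, so privacy is perfect.

Party $j$ sends its first $\beta_dm$ symbols, and below we truncate the table accordingly. On receiving $\hat Y$, the user looks for a string $x'$ and a set $G$ of $d-z_w$ contacted parties with
$$\Pi_G\hat Y_G=\Pi_Gc_G(x').\tag{14}$$
He outputs the secret contained in $x'$. The true $X$ always passes this test. We show that, for a suitable table, no other string passes except with vanishing probability.

*2) The first term of (13):* Every $G$ contains a set $H$ of $d-2z_w$ parties outside $T$. A false $x'$ must satisfy $\Pi_Hc_H(x')=\Pi_Hc_H(X)$. Over the table and $X$, this happens for some $x'\ne X$ and some $H$ with probability at most $2^nq^{-\delta m}$. By Markov's inequality, the error vanishes for all but a vanishing fraction of tables.

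*3) The second term of (13):* Fix $Z$, the set $T'\subseteq T$ that is actually overwritten, and $G$. The set $J=G\setminus(Z\cup T')$ has at least $u_d$ members. Since $M_j=\Lambda_j(W_Z-c_Z(X))$, we can write
$$\Pi_G\hat Y_G=\phi(X)+v.$$
Here $v$ is determined by the jammer's view. The vector $\phi(x)$ is the image under $\Pi_G$ of the word that equals $c_j(x)-\Lambda_jc_Z(x)$ for $j\in J$ and is zero elsewhere.

Put $\psi(x)=\Pi_Gc_G(x)$. The pairs $(\phi(x),\psi(x))$ are independent over $x$. Each $\psi(x)$ is uniform on a space with $q^{a_d\beta_dm}$ elements. Each $\phi(x)$ is uniform on a fixed subspace $V$ with
$$|V|\ge q^{u_d\beta_dm}\ge q^{(\lambda+\delta)m}.$$
Call $x$ *bad for $v$* if $\phi(x)+v=\psi(x')$ for some $x'\ne x$.

We use the following tail bound. Suppose that each of $K$ events has probability at most $p$ given the past. Then at least $t$ of them occur with probability at most $\binom Ktp^t$, and this is at most $2^{-m^2}$ for $t\ge6Kp+m^2$. The bound survives a union over all $q^{O(m)}$ choices of $d$, the sets and $v$.

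First, the tail bound shows that with high probability every coset of $V$ contains at most
$$6q^{(L'-a_d\beta_d)m}|V|+m^2\le p|V|$$
of the values $\psi(x')$, where $p=(6+m^2)q^{-(\lambda+\delta)m}$.

Next, expose the table in a fixed order of the strings $x$. For each $x$, consider the event that $\phi(x)+v$ equals an earlier value of $\psi$, and that at most $p|V|$ earlier values lie in $v+V$. Given the past, this event has probability at most $p$. The same holds in the reverse order. So with high probability, for every $v$, the fraction of bad strings is at most
$$2(6p+m^2q^{-L'm})\le14p.$$

Fix a table with these properties and with that of part 2). Given $W_Z$, the string $X$ is uniform. Each of the at most $q^{\lambda m}$ leakage values determines $T'$ and, for each $G$, the vector $v$. The error probability is therefore at most
$$2^nq^{\lambda m}\cdot14p\to0.$$
As $\delta\to0$, the second term of (13) tends to the second term of (1). If $\lambda\le L$, the first term also tends to $\beta_d^{\rm O}$. This completes the proof of Theorem 1. ∎

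### B. Local Leakage

The code adds private noise to each share. The noise is mixed with the secret through a random table, so that a leakage function cannot separate the two. Each party's authentication key is then extracted from its own share.

*1) The main part of a share:* Fix $0<\delta<L/N$, and put
$$\nu=(\lambda-L/N)^++2\delta,\qquad \gamma_d=\frac{L+\delta/2}{a_d}.$$
The dealer draws independent uniform strings $U_j$ of size $\nu$. He also draws a uniform seed $\sigma=(\sigma',\sigma'')$, with both halves of size $\delta$. Party $j$ stores $\sigma_j=\sigma'+\xi_j\sigma''$ and
$$X_j=\big(U_j,\ M_j+c_j(\sigma,S,U_j)\big),$$
where $c$ is a public table with entries of size $\gamma_k$.

Let $X_j^d$ consist of $U_j$ and the first $\gamma_dm$ symbols of the second component. The shortest of these prefixes, $X_j^n$, has size
$$\nu+\gamma_n\ge\lambda+2\delta.\tag{15}$$
In the *ideal experiment*, the strings $X_j$ are replaced by uniform strings, independent of each other and of $\sigma$. The following lemma is proved in the Appendix.

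**Lemma 4.** *For large $m$ there is a table with the following properties.*

1. *Except with probability $o(1)$, for every $d$ and every set $G$ of $d-z_w$ parties, $S$ is the only secret consistent with $(\sigma,X_G^d)$.*
2. *Let $|Z|=z_r$, and let $g_j$, $j\notin Z$, be any functions with at most $q^{(\lambda+\delta)m}$ values each. Then the real and ideal laws of*
$$\big(\sigma,\ X_Z,\ (g_j(X_j,\sigma_j))_{j\notin Z}\big)$$
*are within total variation distance $2q^{-\delta m/8}$.*

*2) Authentication:* Let $\mathbb K$ be the field with $q^{\lceil\sqrt m\rceil}$ elements. Parse a string $w$ of length $O(m)$ into elements $w_1,w_2,\dots$ of $\mathbb K$, and define
$$\mathrm{Mac}_{(x,y)}(w)=y+\sum_{l\ge1}w_lx^l.$$
Suppose the key $(x,y)$ is uniform. Given the value at one fixed string, the value at a different string of the same length can be guessed with probability only $O(m)/|\mathbb K|=o(1)$.

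Party $j$ needs a key $K_{ij}^d$ for each $i\ne j$ and each $d$. Together these form a string $K_j$ of $b=\Theta(\sqrt m)$ symbols. We set
$$K_j=\mathrm{Ext}(X_j^n,\rho_j).$$
Here the seeds $\rho_j=(x_1,x_2)$ are independent uniform pairs in $\mathbb F_{q^{2b}}$. With $w$ parsed over this field, $\mathrm{Ext}(w,\rho_j)$ consists of the first $b$ coordinates of $x_2\sum_lw_lx_1^l$. Distinct inputs collide with probability at most $q^{-b}(1+O(m)q^{-b})$.

We use the leftover hash lemma [22] in the following form. Suppose a seeded hash with $q^b$ outputs has collision probability at most $(1+\epsilon)q^{-b}$. Suppose its input can be guessed from some side information with probability at most $p$, and that the seed is independent of both. Then the output is within distance $\frac12\sqrt{\epsilon+q^bp}$ of uniform, jointly with the seed and the side information.

Let $\rho=(\rho_1,\dots,\rho_n)$. The dealer draws a uniform string $\pi$ of the same length and gives $\pi_j=\pi+\xi_j\rho$ to party $j$. For all $i\ne j$ and all $d$, he draws a uniform pad $P_{ij}^d\in\mathbb K$ and gives it to party $j$. Party $i$ receives the tag
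$$\tau_{ij}^d=\mathrm{Mac}_{K_{ij}^d}(X_i^d)+P_{ij}^d.\tag{16}$$

Party $j$ responds with $X_j^d$, $\sigma_j$, $\pi_j$ and its tags and pads. Hence
$$\beta_d=\nu+\gamma_d+\delta,\qquad\alpha=\beta_k.$$
As $\delta\to0$, this tends to the second term of (2).

*3) Privacy:* For $|Z|=z_r$, the strings $X_Z$ are uniform and independent of the secret and all seeds. Consider a tag $\tau_{ij}^d$ held by $i\in Z$. If $j\notin Z$, it is masked by a fresh pad that $Z$ does not hold. If $j\in Z$, it is a function of $X_Z$, the seeds and a pad held in $Z$. Thus $W_Z$ is independent of $S$.

*4) Decoding:* The strings $(\sigma_j,\pi_j)$ form Reed–Solomon codewords of dimension two. Since $d\ge2z_w+2$, the user corrects $z_w$ errors and recovers $\sigma$ and $\rho$.

He computes the keys from the received prefixes. He then finds a set $G$ of $d-z_w$ parties in which every ordered pair passes the check (16). Such a set exists among the parties outside $T$. He outputs the secret consistent with $\sigma$ and the received strings $\hat X_G^d$.

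Let $\mathcal F$ be the event that an overwritten party $i$ passes the check of some $j\notin Z\cup T$, and that either $i\notin Z$ or $\hat X_i^d\ne X_i^d$. Every $G$ contains a party outside $Z\cup T$, because
$$|G|=d-z_w>z_{ro}+z_w=|Z\cup T|.$$
So outside $\mathcal F$ we have $\hat X_G^d=X_G^d$. By part 1 of Lemma 4, it remains to prove that $\Pr(\mathcal F)\to0$.

*5) Forgery in the ideal experiment:* Compute the keys and tags from the ideal strings in the same way. Fix $j\notin Z$. Condition on $\sigma$, on $\pi_j$, on all pads, and on $(X_i,\rho_i)$ for all $i\ne j$. Then $X_j$ and $\rho_j$ are still independent and uniform, because $\pi$ masks $\rho$ in $\pi_j$.

Under this conditioning the whole share $W_j$ is a function of $X_j$. Let $V_j$ consist of the leakage and the tags of party $j$. It has at most $\lambda m+O(\sqrt m)$ symbols. By (15), $X_j^n$ can be guessed from $V_j$ with probability at most $q^{-2\delta m+O(\sqrt m)}$. The leftover hash lemma makes $K_j$ within $o(1)$ of uniform, jointly with $(V_j,\rho_j)$.

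The jammer's view is a function of $V_j$, $\rho_j$, and one authentication value of a fixed string under each key in $K_j$. Hence a string $\hat X_i^d\ne X_i^d$ passes the check of an unmodified party $j$ with probability $o(1)$.

His view is also a function of $(V_j,\rho_j,K_j)$. So by (15) he guesses $X_j^d$ with probability $o(1)$. Applied to a write-only party, this shows that he overwrites its main part with the true value only with probability $o(1)$. Together, the two bounds give $\Pr_{\rm ideal}(\mathcal F)=o(1)$.

*6) Forgery in the real experiment:* The tags depend on two main parts, so Lemma 4 does not apply directly. Let $\Theta$ list all keys and all unpadded authentication values. It takes $q^{O(\sqrt m)}$ values.

Fix $\rho$, $\pi$, the pads and a value $\theta$. The event $\Theta=\theta$ is the intersection of $n$ conditions, one on each $X_j$: the string $X_j$ must yield the listed key, and the listed authentication values under the listed keys. On this event, $W_j$ is a fixed function of $(X_j,\sigma_j)$.

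For $j\notin Z$, let $g_j(X_j,\sigma_j)$ be the resulting leakage if the condition on $X_j$ holds, and a special symbol otherwise. The event $\mathcal F\cap\{\Theta=\theta\}$ is determined by $\sigma$, $X_Z$ and these values. This uses the fact that $\mathcal F$ compares $\hat X_i^d$ with $X_i^d$ only for $i\in Z$.

Apply part 2 of Lemma 4, sum over $\theta$, and average over the fixed variables. This gives
$$\Pr\nolimits_{\rm real}(\mathcal F)\le\Pr\nolimits_{\rm ideal}(\mathcal F)+q^{O(\sqrt m)}\cdot2q^{-\delta m/8}=o(1).$$
This completes the proof of Theorem 2. ∎

## VII. Conclusion

We determined how much a jammer may learn about the honest shares of a uniform secret before the limited-knowledge gain of [1] is lost. Joint leakage has a cost at every positive size, and it can remove the remaining gain abruptly. Non-adaptive local leakage, for $k\ge2z_w+2$, has no cost until its total equals the size of the secret. Past that point, the download per party grows one for one with the leakage per share, until it meets the omniscient value.

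*Open problems:* Under local leakage, the exact download at $d=2z_w+1$ is unknown, as is the full region of simultaneously achievable vectors $(\beta_k,\dots,\beta_n)$. Theorem 3 shows that (2) does not describe either. Our local construction also does not cover adaptively chosen leakage functions. Finally, our codes use exponentially large tables, and we do not know efficient codes with the same costs.

## References

[1] R. Bitar and S. Jaggi, "Communication efficient secret sharing in the presence of malicious adversary," arXiv:2002.03374, 2020.

[2] H. Wang and D. S. Wong, "On secret reconstruction in secret sharing schemes," *IEEE Trans. Inf. Theory*, 2008.

[3] W. Huang, M. Langberg, J. Kliewer and J. Bruck, "Communication efficient secret sharing," *IEEE Trans. Inf. Theory*, 2016.

[4] R. Bitar and S. El Rouayheb, "Staircase codes for secret sharing with optimal communication and read overheads," *IEEE Trans. Inf. Theory*, 2018.

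[5] Q. Zhang, S. Kadhe, M. Bakshi, S. Jaggi and A. Sprintson, "Talking reliably, secretly, and efficiently: A 'complete' characterization," *IEEE ITW*, 2015.

[6] S. Li, R. Bitar, S. Jaggi and Y. Zhang, "Network coding with myopic adversaries," arXiv:2102.09885, 2021.

[7] B. K. Dey, S. Jaggi and M. Langberg, "Sufficiently myopic adversaries are blind," *IEEE Trans. Inf. Theory*, 2019.

[8] R. Cramer, Y. Dodis, S. Fehr, C. Padró and D. Wichs, "Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors," *EUROCRYPT*, 2008.

[9] H. Ahmadi and R. Safavi-Naini, "Detection of algebraic manipulation in the presence of leakage," IACR ePrint 2013/637.

[10] F. Lin, R. Safavi-Naini and P. Wang, "Detecting algebraic manipulation in leaky storage systems," arXiv:1607.00089, 2016.

[11] D. Aggarwal, T. Kazana and M. Obremski, "Leakage-resilient algebraic manipulation detection codes with optimal parameters," *IEEE ISIT*, 2018.

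[12] F. Benhamouda, A. Degwekar, Y. Ishai and T. Rabin, "On the local leakage resilience of linear secret sharing schemes," *CRYPTO*, 2018.

[13] A. Srinivasan and P. N. Vasudevan, "Leakage resilient secret sharing and applications," *CRYPTO*, 2019.

[14] J. B. Nielsen and M. Simkin, "Lower bounds for leakage-resilient secret sharing," *EUROCRYPT*, 2020.

[15] "Shamir's secret sharing is locally leakage resilient at any positive reconstruction rate," arXiv:2612.37095, 2026.

[16] A. Kumar, R. Meka and A. Sahai, "Leakage-resilient secret sharing against colluding parties," *FOCS*, 2019.

[17] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[18] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, 2010.

[19] Z. Jafargholi and D. Wichs, "Tamper detection and continuous non-malleable codes," *TCC*, 2015.

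[20] T. Rabin and M. Ben-Or, "Verifiable secret sharing and multiparty protocols with honest majority," *STOC*, 1989.

[21] R. J. McEliece and D. V. Sarwate, "On sharing secrets and Reed–Solomon codes," *Commun. ACM*, 1981.

[22] D. R. Stinson, "Universal hash families and the leftover hash lemma, and applications to cryptography and computing," *J. Combin. Math. Combin. Comput.*, 2002.

[23] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

## Appendix: Proof of Lemma 4

Choose all table entries independently and uniformly.

*Part 1.* A secret $s'$ is consistent with $(\sigma,X_G^d)$ only if subtracting the prefixes of $c_j(\sigma,s',U_j)$, for $j\in G$, leaves a valid mask. For $s'\ne S$ this has probability $q^{-a_d\gamma_dm}=q^{-(L+\delta/2)m}$. A union bound over $s'$, $G$ and $d$ gives average failure probability $O(q^{-\delta m/2})$. By Markov's inequality, part 1 holds for all but a vanishing fraction of tables.

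*Part 2.* Fix $Z$ and the functions $g_j$. Let $\Phi(c)$ be the total variation distance in question. We bound its mean, and then show concentration strong enough for a union bound over all functions.

For every table, $(\sigma,X_Z)$ is uniform and independent of $S$ and $(U_j)_{j\notin Z}$. Fix its value and the table entries of the parties in $Z$. Each $M_j$ is then a fixed function of $S$. So for $j\notin Z$ we have
$$X_j=(U_j,\tilde c_j(S,U_j)),$$
where the shifted entries $\tilde c_j(s,u)$ are again independent and uniform.

Let $p_j$ be the ideal law of $g_j(X_j,\sigma_j)$, and put $p(y)=\prod_{j\notin Z}p_j(y_j)$. The real law is
$$P(y)=q^{-Lm}\sum_s\prod_{j\notin Z}A_{j,s}(y_j),$$
where
$$A_{j,s}(y_j)=q^{-\nu m}\sum_u\mathbf 1\big[g_j((u,\tilde c_j(s,u)),\sigma_j)=y_j\big].$$
The variables $A_{j,s}(y_j)$ are independent over $(j,s)$. They have mean $p_j(y_j)$ and second moment at most $p_j(y_j)^2+q^{-\nu m}p_j(y_j)$. Summing over the support of $p$, which contains that of $P$, we get
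$$\mathbb E\sum_y\frac{(P(y)-p(y))^2}{p(y)}\le q^{-Lm}\prod_{j\notin Z}\sum_{y_j}\big(p_j(y_j)+q^{-\nu m}\big)\le q^{-Lm}\big(1+q^{(\lambda+\delta-\nu)m}\big)^N.$$
We have $\lambda+\delta-\nu\le L/N-\delta$, and $L/N-\delta>0$. So the right side is at most $2^Nq^{-N\delta m}$. By Cauchy–Schwarz and averaging over the fixed variables, $\mathbb E\Phi\le q^{-\delta m/8}$ for large $m$.

Each table entry is used with probability $\omega=q^{-(2\delta+L+\nu)m}$. Changing one of the $n/\omega$ entries therefore changes $\Phi$ by at most $\omega$. McDiarmid's inequality [23] gives
$$\Pr(\Phi>\mathbb E\Phi+t)\le\exp\big(-2t^2/(n\omega)\big).$$
With $t=q^{-\delta m/8}$, this becomes
$$\Pr\big(\Phi>2q^{-\delta m/8}\big)\le\exp\Big(-\tfrac2n\,q^{(L+\nu+7\delta/4)m}\Big).$$

A function $g_j$ sees only $\sigma_j$, which is half as long as $\sigma$. Its input has size $\nu+\gamma_k+\delta\le L+\nu+3\delta/2$. Up to relabelling of outputs, the number of choices of $Z$ and $(g_j)$ is therefore at most
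$$\exp\big(O(m)\,q^{(L+\nu+3\delta/2)m}\big).$$
The union bound tends to zero. Hence for large $m$ some table has both properties. ∎
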